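\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtheorem*{introupper}{Theorem \ref{thm:upper}}
\newtheorem*{introlower}{Theorem \ref{thm:lower}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathrm{Q}}

\title[Best-case sample sizes for polytropes]
{Best-case sample sizes for polytropes of max-linear Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The observations of a max-linear Bayesian network lie in a polytrope. The
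minimum-ratio estimator recovers the Kleene star of the weight matrix from a
sample exactly when each inequality of the Kleene star is tight at some sample
point. We study the number of points this takes in the best case, that is, when
they may be chosen freely in the polytrope. For every weighted directed acyclic
graph (DAG) on $n$ nodes, $n-\lfloor\log_2 n\rfloor+2$ points suffice. For the
complete DAG with independent uniform weights in $[1,2]$, at least
$n-O(\log n)$ points are necessary with probability tending to one. Hence the
maximum over all networks on $n$ nodes is $n-\Theta(\log n)$, and the same holds
for the maximum over generic tropical combinatorial types.
\end{abstract}

\maketitle

\section{Introduction}

Max-linear Bayesian networks, due to Gissibl and Kl\"uppelberg \cite{GK}, are
graphical models in which extreme values spread along the edges of a directed
acyclic graph (DAG). Let $G=([n],E)$ be a DAG with weights $w\in\RR^E$. After
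taking negative logarithms, the network is the random vector $X$ defined by
\[
 X_i=\min\Bigl\{Z_i,\ \min_{j\to i\in E}\bigl(w(j\to i)+X_j\bigr)\Bigr\}
\]
for independent innovations $Z_1,\dots,Z_n$. Write $C$ for the weight matrix,
with $c_{ij}=w(j\to i)$, and $C^\star$ for its min-plus Kleene star. Every
observation lies in
\[
 \Q(C)=\{\,x\in\RR^n/\RR\mathbf 1 \mid x_i-x_j\le w(j\to i)
 \text{ for all } j\to i\in E\,\},
\]
which is a polytrope in the sense of Joswig and Kulas \cite{JK}, possibly
unbounded.

Am\'endola and Ferry \cite{AF} classified these polytropes and showed that the
facets of $\Q(C)$ correspond to the edges of the weighted transitive reduction
$G^\flat_w$. This tells us which weights can be identified from sufficiently
good data. We ask how small such data can be. The minimum-ratio estimator of
Gissibl, Kl\"uppelberg and Lauritzen \cite{GKL} estimates $c^\star_{ij}$ by the
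largest observed value of $x_i-x_j$. We call a finite subset of $\Q(C)$ a
\emph{recovering sample} if this gives the correct value for every finite entry
of $C^\star$, and we denote by $\nu(C)$ the least size of a recovering sample.

\begin{example}\label{ex:intro}
Let $\kappa_n$ be the complete DAG, with an edge $j\to i$ for all $j<i$. Give
the edge $1\to4$ of $\kappa_4$ the weight $a$ and all other edges the weight
$2$. If $a=3$, then the two points
\[
 (0,2,1,3)\qquad\text{and}\qquad(0,0,2,2)
\]
form a recovering sample. The first attains the weights of $1\to2$, $1\to4$
and $3\to4$, and the second attains the other three.

If $a=1$, arrange the edges $1\to3$, $2\to4$, $1\to2$, $2\to3$, $3\to4$ in a
cycle in this order. No point of $\Q(C)$ attains the weights of two consecutive
edges, so three points are necessary. These are the two cases of
\cite[Example 4.2]{Fe}.
\end{example}

This best-case sample size was introduced by Ferry \cite{Fe}. He expressed it
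as the number of cells needed to cover the vertices of a central subdivision of
the fundamental polytope, and raised the study of these covers as a
combinatorial problem. In his computations for $\kappa_n$, which use a
randomized greedy algorithm, the largest value found for $5\le n\le9$ is $n-2$.
Two bounds are immediate: $n-1$ points always suffice, and generic weights on
$\kappa_n$ need at least $n/2$. We are not aware of an earlier asymptotic
improvement of either bound for the maximum of $\nu$.

Our first result is that a logarithmic number of points can always be saved.
In particular, the pattern $n-2$ does not continue: from $n=21$ on, $n-3$
points suffice.

\begin{introupper}
Let $C$ be the weight matrix of a DAG on $n$ nodes and let $k\ge1$. If
$n\ge2^k+2k-3$, then $\nu(C)\le n-k+1$. In particular,
$\nu(C)\le n-\lfloor\log_2n\rfloor+2$ for every $n$.
\end{introupper}

Our second result shows that the order of this saving cannot be improved.

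\begin{introlower}
There is an absolute constant $K$ with the following property. If the weights
on $\kappa_n$ are independent and uniform in $[1,2]$, then
$\nu(C)\ge n-K\log n$ with probability tending to $1$ as $n\to\infty$.
\end{introlower}

Together they show that the maximum of $\nu(C)$ over all networks on $n$ nodes
is $n-\Theta(\log n)$; see Corollary~\ref{cor:max}. The constant $K$ that we
obtain is very large, and we make no attempt to optimize it. We stress that,
as in \cite{Fe}, the points are chosen freely in the polytrope.
Remark~\ref{rem:random} explains what changes when they are drawn from the
network.

The closest earlier results concern an undirected problem. Let $m(n)$ be the
least $m$ such that every metric on $n$ points embeds isometrically into
$\ell_\infty^m$; see Witsenhausen \cite{Wi}. The coordinates of an embedding
play the role of our sample points. Ball \cite{Ba} bounded $m(n)$ from below
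using covers of graphs by complete bipartite subgraphs. Tuza \cite{Tu} showed
that every graph on $n$ vertices has such a cover of size
$n-\lfloor\log_2n\rfloor+1$. R\"odl and Ruci\'nski \cite{RR} showed with a
random graph that $n-O(\log n)$ can be necessary, which gives
$m(n)\ge n-O(\log n)$. For arbitrary metrics, Petrov, Stolyarov and Zatitskiy
\cite{PSZ} proved by Ramsey theory that $n-m(n)\to\infty$.

From this line of work we take the reduction to complete bipartite graphs and
the use of a random graph. The count in our upper bound is of the same kind as
Tuza's, but it has to work for arbitrary real weights. The lower bound needs an
additional argument. In a DAG, a single point can serve any number of disjoint
intervals of nodes at once, and the edges across one cut can always be
recovered from $n/2$ points. We therefore move a cut through the DAG and stop
at a place where both of its sides have to be paid for.

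\subsection*{Outline}
Section~\ref{sec:prelim} fixes notation and shows how to assemble points of a
polytrope from pieces. Section~\ref{sec:upper} constructs small recovering
samples, and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:hypotheses} gives examples on the role of the hypotheses. We
close with some questions.

\section{Tropical preliminaries}\label{sec:prelim}

We label every DAG so that $j<i$ for each edge $j\to i$. Let
$d(j,i)=c^\star_{ij}$ be the least weight of a path from $j$ to $i$, with
$d(i,i)=0$ and $d(j,i)=\infty$ if there is no path. The transitive closure
$G^\star$ has an edge $j\to i$ whenever $j\ne i$ and $d(j,i)<\infty$. The
function $d$ satisfies the triangle inequality, and $\Q(C)$ is the set of all
$x$ with $x_i-x_j\le d(j,i)$ for all $i,j$.

We write $[a,b]$ for an interval of nodes and $A<B$ if every node of $A$ is
smaller than every node of $B$. Logarithms without a base are natural.

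\subsection{Tight edges and partial points}

\begin{definition}
A \emph{partial point} with domain $S\subseteq[n]$ is a vector $x\in\RR^S$ with
$x_i-x_j\le d(j,i)$ for all $i,j\in S$. An edge $j\to i$ of $G^\star$ is
\emph{tight} at $x$ if $i,j\in S$ and $x_i-x_j=d(j,i)$.
\end{definition}

Thus a sample is recovering if and only if every edge of $G^\star$ is tight at
one of its points. Such a sample meets every facet of $\Q(C)$. The converse
holds when $G^\flat_w=G^\star$, which is almost surely the case in
Theorem~\ref{thm:lower}.

The first part of the next lemma is the standard description of coordinate
projections of $\Q(C)$. The second part is where acyclicity enters.

\begin{lemma}\label{lem:glue}\leavevmode
\begin{enumerate}
\item Every partial point extends to a point of $\Q(C)$.
\item Let $x$ and $y$ be partial points with domains $S<S'$. Then there is a
partial point with domain $S\cup S'$ at which all tight edges of $x$ and of $y$
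are tight.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), add one node $v\notin S$ at a time. We need a real number $x_v$ with
\[
 \max_{i\in S}\bigl(x_i-d(v,i)\bigr)\le x_v\le\min_{j\in S}\bigl(x_j+d(j,v)\bigr).
\]
It exists because $x_i-x_j\le d(j,i)\le d(j,v)+d(v,i)$ for all $i,j\in S$.

For (2), there is no path from $S'$ to $S$. The inequalities for paths from $S$
to $S'$ hold once we subtract a sufficiently large constant from all
coordinates of $y$.
\end{proof}

\begin{example}\label{ex:stars}
The \emph{out-star} of a node $v$ is the partial point $i\mapsto d(v,i)$,
defined on the nodes reachable from $v$. Its domain lies in $[v,n]$, and all
edges leaving $v$ are tight at it. It is the finite part of a tropical vertex
of $\Q(C)$. The out-stars of $1,\dots,n-1$ give $\nu(C)\le n-1$ for $n\ge2$.

Dually, the \emph{in-star} $j\mapsto-d(j,v)$ has its domain in $[1,v]$, and all
edges entering $v$ are tight at it.
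\end{example}

\subsection{Central triangulations}\label{sec:central}

The fundamental polytope $P_{\kappa_n}$ is the convex hull of the origin and
the roots $e_i-e_j$ for $j<i$. Lift the origin to height $0$ and the root
$e_i-e_j$ to height $w(j\to i)$. The resulting regular subdivision is
\emph{central} if every maximal cell contains the origin. This is the case when
$C=C^\star$, and the regular central subdivisions correspond to the tropical
combinatorial types of these polytropes \cite[Section 3]{AF}.

The cells through the origin are spanned by the origin and the roots of the
edges that are tight at a point of $\Q(C)$. Hence, for $C=C^\star$, the number
$\nu(C)$ is the least number of cells that cover all roots. This is the
\emph{set cover number} of \cite[Section 4]{Fe}, and it depends only on the
tropical combinatorial type.

If $w$ also avoids finitely many hyperplanes, the subdivision is a
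triangulation, and we call the type \emph{generic}. Then at most $n-1$ edges
are tight at any point, so $\nu(C)\ge\binom n2/(n-1)=n/2$.

\section{Small recovering samples}\label{sec:upper}

We will do without the out-stars of the first $k$ nodes. The out-star of a
later node $v+1$ leaves the interval $[1,v]$ unused. The following lemma shows
that boundedly many of these intervals, in terms of $k$, have room for all
edges from the first $k$ nodes to the others.

\begin{lemma}\label{lem:first-k}
Let $1\le k\le n$. There are a set $V\subseteq[k+1,n]$ with $|V|\le2^k-1$ and
partial points $x^{(v)}$ for $v\in V$ such that the domain of $x^{(v)}$ lies in
$[1,v]$, and every edge of $G^\star$ from $[1,k]$ to $[k+1,n]$ is tight at some
$x^{(v)}$.
\end{lemma}

\begin{proof}
We go through the nodes $v=n,n-1,\dots,k+1$ in this order. Let $R_v$ be the set
of all $j\le k$ such that $j\to v$ is an edge of $G^\star$ that is not tight at
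any partial point constructed so far. If $R_v$ is empty, we do nothing.
Otherwise we put $v$ into $V$ and define
\[
 x^{(v)}_i=\min_{j\in R_v}\bigl(d(j,i)-d(j,v)\bigr)
\]
for all $i\le v$ that are reachable from $R_v$. This is a tropical linear
combination of out-stars, and it is a partial point by the triangle inequality.

For $j,j'\in R_v$ we have $d(j',j)-d(j',v)\ge-d(j,v)$, so $x^{(v)}_j=-d(j,v)$.
Therefore
\[
 x^{(v)}_i=\min_{j\in R_v}\bigl(x^{(v)}_j+d(j,i)\bigr),
\]
and this has two consequences.
\begin{enumerate}
\item[(a)] Since $x^{(v)}_v=0$, all edges from $R_v$ to $v$ are tight at
$x^{(v)}$.
\item[(b)] For every $i\in[k+1,v]$ that is reachable from $R_v$, at least one
edge from $R_v$ to $i$ is tight at $x^{(v)}$.
\end{enumerate}
By (a), every edge from $[1,k]$ to $[k+1,n]$ is tight at one of the partial
points.

It remains to bound $|V|$. Suppose that $u<v$ both lie in $V$ and that
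$R_u=R_v$. Then $u$ is reachable from $R_v$. By (b), some edge $j\to u$ with
$j\in R_v=R_u$ is tight at $x^{(v)}$. This contradicts the definition of $R_u$.
So the sets $R_v$ for $v\in V$ are distinct non-empty subsets of $[1,k]$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $C$ be the weight matrix of a DAG on $n$ nodes and let $k\ge1$. If
$n\ge2^k+2k-3$, then $\nu(C)\le n-k+1$. In particular,
$\nu(C)\le n-\lfloor\log_2n\rfloor+2$ for every $n$.
\end{theorem}

\begin{proof}
For each $v\in[k,n]$ we use Lemma~\ref{lem:glue} to build one point of $\Q(C)$
from a left part with domain in $[1,v]$ and a right part with domain in
$[v+1,n]$.

The right part is the out-star of $v+1$, or empty if $v=n$. This takes care of
all edges with tail larger than $k$. If $v$ lies in the set $V$ from
Lemma~\ref{lem:first-k}, the left part is $x^{(v)}$. This takes care of all
edges from $[1,k]$ to $[k+1,n]$. The number of remaining indices $v$ is at
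least
\[
 (n-k+1)-(2^k-1)\ge k-1.
\]
We give $k-1$ of them the out-stars of $1,\dots,k-1$, restricted to $[1,k]$, as
left parts. This takes care of the edges within $[1,k]$. All other left parts
are empty.

For the last statement, take $k=\lfloor\log_2n\rfloor-1$ if $n\ge4$. Then
$n\ge2^{k+1}\ge2^k+2k-3$. For $n\le3$ use Example~\ref{ex:stars}.
\end{proof}

\begin{remark}
The proof is constructive. Computing $C^\star$ takes $O(n^3)$ arithmetic
operations, and each point of the sample takes another $O(n^2)$.
\end{remark}

\section{Lower bound for random weights}\label{sec:lower}

In this section $G=\kappa_n$ and $w\in[1,2]^E$, so that $C=C^\star$. We fix
\[
 p=10^{-8},\qquad\gamma=10^{-12},\qquad
 m=\Bigl\lceil\frac4\gamma\log n\Bigr\rceil,\qquad\Lambda=2m,\qquad
 r_0=\Bigl\lceil\frac{\Lambda+2}\gamma\Bigr\rceil.
\]
Both $\Lambda$ and $r_0$ are $O(\log n)$. Reversing the order of the nodes
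exchanges tails and heads and preserves the distribution of $w$. We call the
statement obtained in this way the \emph{mirror image} of a given statement.

\subsection{Rectangles}

\begin{definition}
An edge is \emph{heavy} if its weight is at least $2-p$, and \emph{semi-heavy}
if its weight is at least $2-2p$. A \emph{rectangle} is a pair $(T,H)$ of
possibly empty sets of nodes with $T<H$ such that all edges from $T$ to $H$ are
semi-heavy. It \emph{covers} these edges. The nodes in $T$ are its
\emph{tails}, and those in $H$ are its \emph{heads}. It is \emph{horizontal} if
$|T|<|H|$ and \emph{vertical} if $|T|>|H|$.
\end{definition}

\begin{lemma}\label{lem:rectangle}
Let $x\in\Q(C)$ and $0\le t\le n$. Consider the heavy edges $a\to b$ with
$a\le t<b$ that are tight at $x$. Their tails and heads form a rectangle, which
we denote by $\mathcal R_t(x)$.
\end{lemma}

\begin{proof}
Let $a\to b'$ and $a'\to b$ be two such edges, possibly equal. Then
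\[
 w(a\to b)+w(a'\to b')\ge(x_b-x_a)+(x_{b'}-x_{a'})
 =w(a\to b')+w(a'\to b)\ge4-2p.
\]
Since $w(a'\to b')\le2$, the edge $a\to b$ is semi-heavy.
\end{proof}

We use randomness only through the following lemma.

\begin{lemma}\label{lem:random}
Let the weights be independent and uniform in $[1,2]$. With probability tending
to $1$, the following statements and their mirror images hold for all
$r\ge r_0$.
\begin{enumerate}
\item For every set $B$ of $r$ nodes there is a set $Y(B)$ of at most $\Lambda$
nodes with this property: every rectangle $(T,H)$ with $T<B$ and
$|H\cap B|\ge\gamma r$ is horizontal and has at most one tail outside $Y(B)$.
\item Let $A<B$ be sets of $r$ nodes each, and let $B'\subseteq B$ with
$|B'|\ge r/5$. Then the heavy edges from $A$ to $B'$ cannot be covered by $11r$
or fewer rectangles $(T,H)$ with $T\subseteq A$, $H\subseteq B$ and
$|T|,|H|<\gamma r$.
\end{enumerate}
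\end{lemma}

\begin{proof}
(1) Put $g=\lceil\gamma r\rceil$. Call two distinct nodes before $B$ a
\emph{bad pair} if there are $g$ nodes of $B$ that receive semi-heavy edges
from both. A given pair is bad with probability at most
\[
 \binom rg(2p)^{2g}\le\Bigl(\frac{4ep^2}{\gamma}\Bigr)^g\le e^{-\gamma r},
\]
and these events are independent for disjoint pairs. Since $m\le r$, the
probability that some $r$-set $B$ has $m$ disjoint bad pairs is at most
$n^{r+2m}e^{-\gamma rm}\le n^{-r}$.

If this does not happen, let $Y(B)$ be the union of a maximal family of
disjoint bad pairs. Any two tails of a rectangle as in the statement form a bad
pair, so at most one tail lies outside $Y(B)$. It follows that
$|T|\le\Lambda+1<\gamma r\le|H|$.

(2) Fix $A$, $B$ and $B'$. The number of heavy edges from $A$ to $B'$ is
binomial with mean at least $pr^2/5$. By Chernoff's bound, it is smaller than
$pr^2/10$ with probability at most $e^{-pr^2/40}$.

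An $r$-set has at most $(e/\gamma)^{\gamma r}$ subsets of size less than
$\gamma r$. Hence there are at most $(e/\gamma)^{22\gamma r^2}$ lists of $11r$
pairs $(T,H)$ of such subsets of $A$ and $B$. Shorter lists are included, since
the subsets may be empty. If the union of the products $T\times H$ in a list
has at least $pr^2/10$ elements, then all pairs in the list are rectangles with
probability at most $(2p)^{pr^2/10}$. Our constants satisfy
\[
 22\gamma\log(e/\gamma)<p/10\qquad\text{and}\qquad\log(1/(2p))>17.
\]
So the probability that some list of this kind consists of rectangles is at
most $e^{-pr^2}$.

There are at most $n^{3r}$ triples $(A,B,B')$, and $pr/40\ge4\log n$. Thus (2)
fails for a given $r$ with probability at most
$2n^{3r}e^{-pr^2/40}\le2n^{-r}$. Summing over $r\ge r_0$ and applying the same
bounds to the mirror images completes the proof.
\end{proof}

\subsection{Balanced frames}

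An out-star gives a rectangle with a single tail. We would like to count one
rectangle for almost every node to the left of a cut, and another one for
almost every node to its right. The sets $Y(B)$ show that we must allow a few
exceptional nodes that are tails of many rectangles. The next definition puts a
price on such nodes.

\begin{definition}
A \emph{frame} of size $N$ consists of a node $z$ and a list of $N$ rectangles
$(T,H)$ with $T\subseteq[1,z]$ and $H\subseteq[z,n]$ that together cover all
heavy edges $a\to b$ with $a<z<b$.

Let $Z\subseteq[1,z]$. A node $a\in[1,z]\setminus Z$ is \emph{served modulo
$Z$} by a rectangle $(T,H)$ of the list if this rectangle is horizontal and
$T\setminus Z=\{a\}$. Let $U(Z)$ be the set of nodes in $[1,z]\setminus Z$ that
are served by no rectangle. The \emph{left defect} of the frame is
\[
 \lambda=\min_{Z\subseteq[1,z]}\bigl(|U(Z)|+40|Z|\bigr).
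\]
The sets $U'(Z')$ for $Z'\subseteq[z,n]$ and the \emph{right defect} $\rho$ are
defined by the mirror image, using the heads of vertical rectangles. The frame
is \emph{balanced} if $|\lambda-\rho|\le1$.
\end{definition}

Rectangles at different positions of the list are always regarded as distinct.

\begin{lemma}\label{lem:balanced}
If there is a recovering sample with $N$ points, then there is a balanced frame
of size $N$.
\end{lemma}

\begin{proof}
Let $x^1,\dots,x^N$ be the sample. For $z\in[n]$ and $0\le j\le N$, let
$F(z,j)$ consist of the node $z$ and the list
\[
 \mathcal R_z(x^1),\dots,\mathcal R_z(x^j),\
 \mathcal R_{z-1}(x^{j+1}),\dots,\mathcal R_{z-1}(x^N).
\]
A heavy edge $a\to b$ with $a<z<b$ is tight at some $x^i$, and then both
$\mathcal R_{z-1}(x^i)$ and $\mathcal R_z(x^i)$ cover it. So $F(z,j)$ is a
frame. We go through these frames in lexicographic order.

From $F(z,j)$ to $F(z,j+1)$ only one rectangle changes. For a fixed $Z$, a
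rectangle serves at most one node. Hence $\lambda$ changes by at most $1$, and
so does $\rho$.

The frames $F(z,N)$ and $F(z+1,0)$ have the same list. The left interval gains
the node $z+1$, which is not a tail of any rectangle, and the right interval
loses the node $z$, which is not a head of any rectangle. Hence $\lambda$
increases by $1$ and $\rho$ decreases by $1$.

In the first and in the last frame all rectangles are empty. Thus
$\lambda-\rho$ moves from $1-n$ to $n-1$ in steps of size at most $2$, and one
of the frames is balanced.
\end{proof}

\begin{proposition}\label{prop:frame}
Suppose that $w$ satisfies the conclusions of Lemma~\ref{lem:random}. Then
every balanced frame has size $N>n-8r_0$.
\end{proposition}

\begin{proof}
We may assume that $N\le n$. Put $\Delta=\max(\lambda,\rho)$. Let $Z$ and $Z'$
attain the minima in $\lambda$ and $\rho$, and write $U=U(Z)$ and $U'=U'(Z')$.
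Note that $|Z|,|Z'|\le\Delta/40$.

For every node $a$ that is served modulo $Z$, choose a rectangle $\sigma(a)$
that serves it. For every node $b$ that is served modulo $Z'$, choose a
rectangle $\sigma'(b)$ that serves it. The chosen rectangles are pairwise
distinct, because those of the first kind are horizontal and those of the
second kind are vertical. Call all other rectangles of the list \emph{spare}.
Their number is
\begin{equation}\label{eq:spare}
 s=N-(n+1)+|U|+|U'|+|Z|+|Z'|.
\end{equation}
Since $s\ge0$, we get $N\ge n+1-2\Delta$. It therefore suffices to show that
$\Delta<4r_0$.

Suppose instead that $r=\lfloor\Delta/4\rfloor\ge r_0$. Then
$r\ge10^{12}\Lambda$, and \eqref{eq:spare} gives $s\le2\Delta\le9r$.

\smallskip\noindent
\emph{Step 1: a set $B$ on the right.}
Take a maximal family of pairs $(b,h)$ such that $b$ is served modulo $Z'$, the
node $h\ne b$ is a head of $\sigma'(b)$, each $b$ occurs in at most one pair,
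and each $h$ occurs in at most $40$ pairs. We call $h$ the \emph{partner} of
$b$. All partners lie in $Z'$. Let $W$ consist of $U'$ and all nodes that have
a partner, so that $W\cap Z'=\varnothing$. Let $Z_0\subseteq Z'$ be the set of
partners that occur $40$ times. Then $40|Z_0|\le|W|$.

If $b\in[z,n]$ lies outside $W\cup Z'$, then by maximality all other heads of
$\sigma'(b)$ lie in $Z_0$. Hence $U'(Z_0)\subseteq W\cup Z'$, and
\[
 \Delta-1\le\rho\le|U'(Z_0)|+40|Z_0|\le2|W|+\Delta/40.
\]
This implies $|W|\ge r+1$. Choose a set $B\subseteq W\setminus\{z\}$ of $r$
nodes that contains as many nodes of $U'$ as possible.

\smallskip\noindent
\emph{Step 2: a set $A$ on the left.}
Put $Y=Y(B)\cap[1,z]$. The definition of $\lambda$ gives
$|U(Y)|\ge\Delta-1-40\Lambda$. So we can choose a set $A$ of $r$ nodes in
$U(Y)\setminus(Z\cup\{z\})$.

Every rectangle of the list with a tail $a\in A$ has fewer than $\gamma r$
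heads in $B$. Otherwise it would serve $a$ modulo $Y$, by
Lemma~\ref{lem:random}(1).

\smallskip\noindent
\emph{Step 3: most nodes of $B$ are served modulo a small set.}
The tails of $\sigma(a)$ lie in $Z\cup\{a\}$, and the heads of $\sigma'(b)$ lie
in $Z'\cup\{b\}$. Since $A$ avoids $Z$ and $B$ avoids $Z'$, at most
$2r+s\le11r$ rectangles of the list have both a tail in $A$ and a head in $B$.

Call a rectangle of the list \emph{tall} if it has at least $\gamma r$ tails in
$A$. Let $B'$ be the set of nodes in $B$ that are not heads of any tall
rectangle. Consider the rectangles with a tail in $A$ and a head in $B'$, and
restrict them to $A\times B$. They cover all heavy edges from $A$ to $B'$. They
have fewer than $\gamma r$ tails by the choice of $B'$, and fewer than
$\gamma r$ heads by Step~2. Lemma~\ref{lem:random}(2) now gives $|B'|<r/5$.

Apply the mirror image of Lemma~\ref{lem:random}(1) to $A$. It gives a set
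$Y'\subseteq[z,n]$ with $|Y'|\le\Lambda$ such that every tall rectangle is
vertical and has at most one head outside $Y'$. Put
$D=B\setminus(B'\cup Y')$, so that
\[
 |D|\ge4r/5-\Lambda.
\]
Every $b\in D$ is served modulo $Y'$ by a tall rectangle $\tau(b)$, and these
rectangles are pairwise distinct.

\smallskip\noindent
\emph{Step 4: counting spare rectangles.}
Replace $Z'$ by $Z'\cup Y'$. Every node outside $Z'\cup Y'$ that was served
remains served, and the nodes of $D\cap U'$ become served. The minimality of
$Z'$ therefore implies $|D\cap U'|\le40\Lambda$. It follows that
$|B\cap U'|\le r/5+41\Lambda<r$. By the choice of $B$, it then contains all of
$U'\setminus\{z\}$, and so
\begin{equation}\label{eq:unserved}
 |U'|\le r/5+41\Lambda+1.
\end{equation}

Now let $b\in D\setminus U'$, so that $b$ has a partner. Suppose that $\tau(b)$
is not spare. It is vertical and has the head $b\notin Z'$, so it equals
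$\sigma'(b)$. Then the partner of $b$ lies in $Y'$. This happens for at most
$40\Lambda$ nodes $b$, and hence
\begin{equation}\label{eq:many-spare}
 s\ge|D|-80\Lambda\ge4r/5-81\Lambda.
\end{equation}

The mirror image of Steps 1 to 4 shows that $|U|$ also satisfies the bound
\eqref{eq:unserved}. Since $N\le n$ and $\Delta\le4r+3$, equation
\eqref{eq:spare} gives
\[
 s\le2\Bigl(\frac r5+41\Lambda+1\Bigr)+\frac{4r+3}{20}
 \le\frac{3r}5+82\Lambda+3.
\]
As $r\ge10^{12}\Lambda$, this contradicts \eqref{eq:many-spare}.
\end{proof}

\subsection{The maximal sample size}

\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ with the following property. If the weights
on $\kappa_n$ are independent and uniform in $[1,2]$, then
$\nu(C)\ge n-K\log n$ with probability tending to $1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:balanced} there is a balanced frame of size $\nu(C)$. By
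Lemma~\ref{lem:random} and Proposition~\ref{prop:frame}, this size exceeds
$n-8r_0$ with probability tending to $1$. Finally, $r_0=O(\log n)$.
\end{proof}

\begin{corollary}\label{cor:max}
As $n\to\infty$, each of the following numbers is $n-\Theta(\log n)$:
\begin{enumerate}
\item the maximum of $\nu(C)$ over all weighted DAGs on $n$ nodes;
\item the maximum set cover number of a regular central triangulation of
$P_{\kappa_n}$;
\item with probability tending to $1$, the number $\nu(C)$ for independent
uniform weights in $[1,2]$ on $\kappa_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. The lower bounds follow from
Theorem~\ref{thm:lower}, since by Section~\ref{sec:central} almost every
$w\in[1,2]^E$ induces a central triangulation.
\end{proof}

\section{The role of the hypotheses}\label{sec:hypotheses}

Genericity alone does not imply the lower bound. Some generic types are within
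$1$ of the trivial bound $n/2$.

\begin{example}\label{ex:monge}
Let $n=2h$ and $w(j\to i)=1+(i-j)^2/n^2$ on $\kappa_n$. For $a\in[1,h]$ put
$b=n+1-a$, and define a vector on $[a,b]$ by
\[
 x_u=w(a\to b)-w(u\to b)\quad(a\le u\le h),\qquad
 x_v=w(a\to v)\quad(h<v\le b).
\]
The edges $a\to v$ and $u\to b$ are tight at $x$. Two coordinates in the same
half differ by less than $1$. For $u\ne a$ and $v\ne b$, strict convexity of
the square gives
\[
 w(a\to v)+w(u\to b)<w(a\to b)+w(u\to v).
\]
So $x$ is a partial point. By Lemma~\ref{lem:glue} we can combine it with the
in-star of $a-1$ and the out-star of $b+1$ when $a>1$. One further point
combines the in-star of $h$ with the out-star of $h+1$. Every edge is tight at
one of these points, so $\nu(C)\le n/2+1$. The construction also works for all
nearby weights, and hence for a generic type.
\end{example}

The upper bound depends on acyclicity. We extend the definitions of $\Q(C)$ and
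$\nu(C)$ to the complete directed graph in the obvious way. For generic weights
on this graph nothing can be saved over the $n$ tropical vertices. The proof is
the usual comparison of tropical rank and Barvinok rank \cite{DSS}.

\begin{proposition}
Consider weights on the complete directed graph on $n\ge2$ nodes. Suppose that
$d(j,i)<d(j,k)+d(k,i)$ whenever $k\notin\{i,j\}$, and that a unique permutation
$\pi$ maximizes $\sum_jd(j,\pi(j))$. Then $\nu(C)=n$.
\end{proposition}

\begin{proof}
The $n$ out-stars form a recovering sample. If $\pi$ had a fixed point $k$,
then exchanging the values $\pi(j)$ and $\pi(k)$ for any $j\ne k$ would
increase the sum. So $\pi$ consists of $n$ edges. If two of them,
$j\to\pi(j)$ and $j'\to\pi(j')$, were tight at the same point $x\in\Q(C)$, then
\[
 d(j,\pi(j'))+d(j',\pi(j))\ge(x_{\pi(j')}-x_j)+(x_{\pi(j)}-x_{j'})
 =d(j,\pi(j))+d(j',\pi(j')).
\]
This contradicts the uniqueness of $\pi$.
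\end{proof}

\begin{remark}\label{rem:random}
The lower bound applies to every sample, but the upper bound uses the freedom
to choose the points. Let $G=G^\flat_w=\kappa_n$, and let the innovations have
no atoms. By the strict triangle inequality, an edge $j\to i$ can be tight at
an observation $X$ only if $X_j=Z_j$. Two tight edges with the same head would
therefore prescribe the difference of two innovations, which has probability
zero. So the edges entering node $n$ almost surely require $n-1$ observations.
The samples from Theorem~\ref{thm:upper} get below this number by using faces
of the polytrope that have probability zero.
\end{remark}

\section{Outlook}

The weighted transitive reduction determines which weights are visible in the
polytrope. We have shown that the number of points needed to see all of them
can be as large as $n-\Theta(\log n)$, and no larger. The constants in our two
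bounds are far apart.

\begin{question}
Let $\nu_n$ be the maximum of $\nu(C)$ over all weighted DAGs on $n$ nodes.
Does $(n-\nu_n)/\log_2n$ converge, and is the limit equal to $1$?
\end{question}

The proof of Theorem~\ref{thm:upper} joins partial points on disjoint
intervals. This is not possible in general for the symmetric polytropes of
finite metric spaces.

\begin{question}
Does the embedding dimension from the introduction satisfy
$n-m(n)=\Omega(\log n)$?
\end{question}

By Example~\ref{ex:monge} and Theorem~\ref{thm:lower}, the ratio $\nu(C)/n$ can
approach both $1/2$ and $1$ on generic tropical combinatorial types for
$\kappa_n$.

\begin{question}
Given generic rational weights in $[1,2]$ on $\kappa_n$, can $\nu(C)$ be
approximated in polynomial time within a constant factor smaller than $2$?
\end{question}

\end{document}
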